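# Better Late Than Often: Coding Rounds and the Backoff from Capacity in Noisy Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that controls a Markov decision process (MDP) can send a message to anyone who watches the states. Wu, Chen and Gündüz found the capacity $C(V)$ of this action-state channel under an expected-reward constraint $V$. Their scheme, Act2Comm, consults the history only at the start of each of $l$ coding rounds. We determine how close to capacity any $l$-round scheme can come. We assume that the MDP is mixing and noisy, and that $C$ is differentiable, decreasing and strictly concave at $V$. For fixed $l$, blocklength $n$ and error probability $1/n$, the optimal backoff from $nC(V)$ is $\Theta((n\log n)^{1/(l+1)})$. The lower bound allows adaptively chosen round lengths. A fixed number of equal rounds, as in Act2Comm, leaves the backoff at $\Theta(\sqrt{n\log n})$. At a small gap $\epsilon$ from capacity, the optimal error exponent with $l$ rounds is $\Theta(\epsilon^{2^l/(2^l-1)})$. For regular memoryless channels with feedback at $l-1$ preset times, we also find the exact leading constant of the backoff.

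## 1 Introduction

An agent without a communication link can still be understood through its behavior. Wu et al. (2025) model this by treating an MDP as a channel whose inputs are the actions and whose outputs are the states. They express the largest reliable rate compatible with an average reward $V$ as a concave function $C(V)$, and they show that the history is not needed to reach it.

At a finite blocklength $n$, a code carries fewer than $nC(V)$ nats if its error probability is small enough. We call the shortfall the *backoff*. For this regime Wu et al. propose Act2Comm, which splits the block into $l$ equal *coding rounds*. Before each round, the encoder reads the history and commits to a sequence of decision rules. Each round costs one call to the encoder network, so it is natural to ask what $l$ rounds can buy with the best possible encoder and decoder.

The answer comes from the curvature of $C$. A round of length $k$ delivers an amount of information that fluctuates by about $\sqrt k$. The next round, of length $k'$, can cancel the fluctuation by moving along the capacity-reward curve. Gains and losses of reward cancel to first order, and curvature leaves a net cost of order $k/k'$. Nothing can correct the last round, so it needs a safety margin. The rounds should therefore shrink geometrically, with every look at the history placed near the end of the block. Our main work is to prove that no code does better.

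**Contributions.** Our results assume a mixing, noisy MDP, a strictly concave and differentiable point of the curve where the reward constraint is active, and error probability $\sigma\le 1/n$. (1) We find the order of the optimal backoff for every fixed number of rounds, from $\sigma=1/n$ down to exponentially small $\sigma$. At $\sigma=1/n$, the exponents of $n$ are $1/2,1/3,1/4,\dots$ (2) We find the order for equal rounds. At $\sigma=1/n$, it takes about $(n\log n)^{1/3}$ equal rounds to match two well-placed ones. (3) For regular memoryless channels with preset feedback times, we obtain the exact constant.

## 2 Related work

Sokota et al. (2022) studied communication through an MDP with visible actions. When only the states are visible, the model is a POST channel with feedback (Chen & Berger, 2005; Permuter et al., 2014). Wu et al. (2025) treat it under a reward constraint and pose the finite-blocklength problem studied here, which they approach by learning. Chen & Gündüz (2026) give an asymptotically reliable scheme that preserves a prescribed policy.

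For discrete memoryless channels (DMCs) with a cost constraint on every codeword, the second-order term has order $\sqrt n$ (Kostina & Verdú, 2015). Altuğ & Wagner (2014) treat moderate deviations without feedback. Wagner et al. (2020) showed that feedback can improve the coefficient of $\sqrt n$. Mahmood & Wagner (2024a) obtained such an improvement under mean and variance cost constraints, using feedback once. They also ruled it out for simple-dispersion channels under an almost-sure constraint (2024b).

Under an expected cost constraint, Yang et al. (2015) analyze Gaussian channels without feedback. Truong et al. (2017) remove the square-root backoff for Gaussian channels using feedback at every step. Variable-length codes also remove it (Polyanskiy et al., 2011), and Yavas et al. (2024) study such codes with few decoding times. To our knowledge, the optimal order for fixed-length codes with $l\ge2$ rounds and an expected cost was unknown, even for DMCs.

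We borrow several ideas. Steering the information density of a random code is the method of Wagner et al. (2020). Spending heavily on rare events is familiar from Gaussian feedback coding (Gallager & Nakiboğlu, 2010). Our converse starts from the argument of Verdú & Han (1994). Geometric and doubly exponential schedules also arise in batched bandits (Perchet et al., 2016).

*Notations:* Logarithms are natural, $\mathrm{KL}$ is relative entropy, and $a_+=\max\{a,0\}$. Positive constants $c,K$ depend only on the transition kernel, the reward function and $V$, and may change between occurrences. Subscripted constants are fixed. We always take $n$ larger than such a constant.

## 3 Preliminaries and System Model

**Markov decision process.** The state set $\mathcal S$ and the action set $\mathcal X$ are finite. At step $t$, action $X_t$ earns $r(S_{t-1},X_t)$ and produces $S_t\sim T(\cdot|S_{t-1},X_t)$. Let $R_t$ be the total reward of the first $t$ steps. A *decision rule* is a map $u:\mathcal S\to\mathcal X$.

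**Capacity.** For a distribution $w$ on $\mathcal S\times\mathcal X$, let $\rho_w$ be its state marginal and define

$$Q_w(s'|s)=\sum_x\frac{w(s,x)}{\rho_w(s)}T(s'|s,x),\qquad I(w)=\sum_{s,x}w(s,x)\,\mathrm{KL}\big(T(\cdot|s,x)\,\|\,Q_w(\cdot|s)\big).$$

Rows with $\rho_w(s)=0$ are arbitrary. Put $\delta(w)=\|\rho_wQ_w-\rho_w\|_1$. The occupation measures form the polytope $\mathcal W=\{w:\delta(w)=0\}$. The capacity found by Wu et al. is the concave function

$$C(v)=\max\{I(w):w\in\mathcal W,\ r\cdot w\ge v\},\qquad v\le V_{\max}:=\max_{w\in\mathcal W}r\cdot w.$$

We fix $V$ and write $C$ for the number $C(V)$.

**Coding rounds.** The message $\mathsf m$ is uniform on $M$ values and independent of $S_0$. An *$l$-round code* has times $0=\tau_0\le\tau_1\le\dots\le\tau_l=n$. At time $\tau_{j-1}$, the encoder uses the message and the whole history to choose $\tau_j$ and decision rules $u_t$ for $\tau_{j-1}<t\le\tau_j$. The actions are $X_t=u_t(S_{t-1})$. The decoder sees $S_0,\dots,S_n$.

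A code is *admissible* if $\mathbb ER_n\ge nV$ and its block error probability is at most $\sigma$. We study

$$\Delta_l(n,\sigma)=\min\{nC-\log M:\text{ admissible $l$-round codes}\}.$$

This is problem P3 of Wu et al., written for one block and with a budget of rounds. Our lower bounds are uniform in the law of $S_0$, and our codes are admissible from every initial state. The results therefore also cover blocks sent back to back, with reward and error averaged over time.

Throughout, $L=\log(1/\sigma)$ and $\log n\le L\le n$. The restriction $\sigma\le1/n$ excludes a separate effect: a code can gain reward of order $n\sigma$ by abandoning some messages (cf. Yang et al., 2015).

**Assumptions.**

- **(A1) Mixing.** Every state is reachable from every other. For some $k_0$, in every product of the transition matrices of $k_0$ decision rules, any two rows have intersecting supports.
- **(A2) Noise.** In each state, either all actions have the same possible successors, or some successor has the same positive probability under all actions.
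- **(A3) Curvature.** We have $V<V_{\max}$, the derivative $C'(V)=-\lambda$ exists and is negative, and the tangent at $V$ meets the curve only at $V$.

Every strictly positive kernel satisfies (A1) and (A2). Section 6 gives a sufficient condition for (A3). Note that (A3) implies $C>0$.

## 4 The Rounds-Backoff Trade-off

This section states the limits and the lemmas behind the converse. The proofs are in Appendix A. Define

$$B_l=\max_{1\le i\le l}\big(nL^{2^i-1}\big)^{1/(2^i+l-i)}.$$

**Theorem 1.** *Under (A1)–(A3), for all $l\ge1$ and $\log n\le L\le n$,*

$$cB_l\le\max\{\Delta_l(n,\sigma),L\}\le KlB_l .$$

**Corollary 1.** *Assume (A1)–(A3). In (i) and (ii), $l$ is fixed and the constants may depend on it.*

*(i) If $\log n\le L\le n^{1/(2l+1)}$, then $\Delta_l=\Theta\big((nL)^{1/(l+1)}\big)$.*

*(ii) If $n^{1/3}\le L\le cn$, then $\Delta_l=\Theta\big(n(L/n)^{1-2^{-l}}\big)$. Hence the optimal error exponent at rate $C-\epsilon$ is $\Theta\big(\epsilon^{2^l/(2^l-1)}\big)$ as $\epsilon\downarrow0$.*

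*(iii) At $\sigma=1/n$, the number of rounds necessary and sufficient for a polylogarithmic backoff is $\Theta(\log n/\log\log n)$.*

Let $\Delta_l^{\rm eq}$ be the optimal backoff when every round has length $n/l$. Every Act2Comm code belongs to this class, whatever its network and training.

**Theorem 2.** *Under (A1)–(A3), if $L\ge\log n$, $l$ divides $n$ and $n/l\ge KL$, then*

$$c\sqrt{nL/l}\le\Delta_l^{\rm eq}(n,\sigma)\le K\sqrt{nL/l}.$$

Now suppose that $T(s'|s,x)=W(s'|x)$ and $r(s,x)=r(x)$. Let $\Delta_l^{\rm dmc}$ be the optimal backoff when the decision rules are constant maps and the round lengths are chosen in advance. This is a DMC with an expected cost constraint and $l-1$ feedback times.

**Theorem 3.** *In this memoryless case, assume (A1)–(A3), that the optimal input distribution $P^*$ is unique, and that $C(V+v)=C-\lambda v-\frac\kappa2v^2+o(v^2)$ with $\kappa>0$. Let*

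$$\nu=\sum_xP^*(x)\operatorname{Var}_{S\sim W(\cdot|x)}\log\frac{W(S|x)}{P^*W(S)}.$$

*Then, for fixed $l$ and $\log n\le L=o(n^{1/(2l+1)})$,*

$$\Delta_l^{\rm dmc}(n,\sigma)=(1+o(1))\,(l+1)\left[\Big(\frac{\kappa\nu}{2\lambda^2}\Big)^{l-1}\frac{\nu nL}{2}\right]^{1/(l+1)}.$$

For $l=1$ this is the familiar $\sqrt{2\nu nL}$. From two rounds on, the second derivative of the capacity-reward curve enters the leading term.

The converse rests on three lemmas, all under (A1)–(A3). Fix a maximizer $w^*$ for $C(V)$ and put

$$Q=Q_{w^*},\qquad d(s,x)=\mathrm{KL}\big(T(\cdot|s,x)\|Q(\cdot|s)\big),\qquad g=C+\lambda V.$$

The first lemma is a quantitative form of the tangent bound of Wu et al. (2025, Lemma 2).

**Lemma 1.** *We have $\rho_{w^*}>0$, and $Q(s'|s)>0$ whenever $T(s'|s,x)>0$ for some $x$. Moreover:*

*(i) For some $h:\mathcal S\to\mathbb R$, the function $z(s,x)=g-d(s,x)-\lambda r(s,x)+h(s)-\sum_{s'}T(s'|s,x)h(s')$ is nonnegative.*

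*(ii) Every distribution $w$ satisfies $I(w)+\lambda r\cdot w\le g-c(d\cdot w-C)^2+K\delta(w)$.*

*(iii) For some $\epsilon_0>0$ and all $|y|\le\epsilon_0$, there is $w_y\in\mathcal W$ with $w_y\ge w^*/2$, $I(w_y)=C+y$ and $r\cdot w_y\ge V-y/\lambda-Ky^2$.*

Let $\mathcal F_t$ be generated by $(\mathsf m,S_0,\dots,S_t)$. Define the accumulated information

$$J_t=\sum_{i\le t}\log\frac{T(S_i|S_{i-1},X_i)}{Q(S_i|S_{i-1})}.$$

A good code must keep $J_t$ near $tC$, and the tolerance shrinks toward the end of the block.

**Lemma 2.** *Take an admissible code with any number of rounds and backoff $\Delta$. Let $D=\Delta_++L$.*

*(i) $\Pr(J_n<\log M-L)\le2\sigma$ and $\mathbb E|J_n-nC|\le KD$.*

*(ii) For every stopping time $\tau\le n$,*

$$\mathbb E\Psi_\tau\le K_0,\qquad\text{where }\Psi_t=\frac{|J_t-tC|}{\sqrt{D(n-t+D)}}.$$

Within a round, however, $J_t$ must fluctuate, even though the decision rules react to the current state.

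**Lemma 3.** *Fix an initial state and $k$ decision rules with $\mathbb EJ_k\ge kC/2$. For $K_1\le\eta\le k$,*

$$\Pr\big(J_k\le\mathbb EJ_k-c\sqrt{k\eta}\big)\ge e^{-\eta}.$$

*In particular, $\mathbb E|J_k-\mathbb EJ_k|\ge c\sqrt k$ when $k\ge K_1$.*

## 5 A matching coding scheme

Fix positive round lengths $n_1,\dots,n_l$ with sum $n$, and let

$$\Lambda=\sum_{j<l}\frac{n_j}{n_{j+1}}+\sqrt{n_lL}+l+L.$$

**1) Reward reserve.** The first $\lceil K_2\Lambda\rceil$ steps use a reward-optimal decision rule and carry no information. Below, $n_1$ denotes the rest of the first round and $n'$ the total number of remaining steps.

**2) Random decision rules.** Draw independent uniform seeds $\omega_t(m)$ for all steps $t$ and messages $m$. Round $j$ has a rate offset $y_j\in[-\epsilon_0,\epsilon_0]$. In that round, $u_t(s)$ is sampled from $w_{y_j}(s,\cdot)/\rho_{w_{y_j}}(s)$ using the seed $\omega_t(m)$.

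**3) Correction.** The *score* of round $j$ is the sum over its steps of

$$\log\frac{T(S_t|S_{t-1},u_t(S_{t-1}))}{Q_{w_{y_j}}(S_t|S_{t-1})}.$$

Let $e_j$ be this score minus $n_j(C+y_j)$. Set $y_1=0$, and let $y_{j+1}$ be $-e_j/n_{j+1}$ clipped to $[-\epsilon_0,\epsilon_0]$.

**4) Decoding.** The receiver replays steps 2 and 3 on the observed states for each candidate message, so the offsets need not be sent. It outputs the unique message whose total score reaches $J^\circ=n'C-K_3\sqrt{n_lL}$.

**Lemma 4.** *Assume (A1) and (A3). For suitable constants $c_0,K_2,K_3$, if the original lengths satisfy $n_1\ge n/2$ and $\sqrt{n_jL}\le c_0n_{j+1}$ for $j<l$, then some admissible code with these lengths has backoff at most $K\Lambda$.*

## 6 Examples

**Lemma 5.** *Assume (A1), and suppose $r(s,x)=\sum_{s'}T(s'|s,x)\tilde r(s,s')$ for some $\tilde r$. Then (A3) holds at all but countably many $V<V_{\max}$ with $C(V)<\max_{\mathcal W}I$.*

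**Example 1: Lucky Wheel.** This environment of Wu et al. has three states with rewards $5,-5,0$. The pointer stays put with probability $0.2$ and otherwise moves in the chosen direction. Thus (A1) holds with $k_0=1$, and (A2) holds. Only the uniform policy maximizes $I$, and it earns $0$, while $V_{\max}=5/2$.

Theorems 1 and 2 therefore apply at all but countably many $V\in(0,5/2)$. At $\sigma=1/n$, any fixed number of equal rounds loses $\Theta(\sqrt{n\log n})$ nats. One look at the history, taken $\Theta(n^{2/3}/\log^{1/3}n)$ steps before the end, reduces the loss to $\Theta((n\log n)^{1/3})$.

**Example 2: Binary symmetric channel.** Take crossover probability $p$, reward $r(x)=-x$ and $V=-q$, where $p,q\in(0,1/2)$. With $b=p+q(1-2p)$, Theorem 3 applies with

$$\lambda=(1-2p)\log\frac{1-b}{b},\qquad\kappa=\frac{(1-2p)^2}{b(1-b)}.$$

The optimal backoff with one feedback time is asymptotic to $3\big(\kappa\nu^2nL/(4\lambda^2)\big)^{1/3}$.

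## 7 Conclusion

Under (A1)–(A3), the value of a coding round depends on its position. Equal rounds divide the backoff by $\sqrt l$, while well-placed rounds change its exponent, and Theorem 1 shows how far this can go. Our codes are random and are not claimed to be efficient. We have not treated corners or affine pieces of the curve. The exact constant remains open when the decision rules may depend on the state.

## Appendix A: Technical Proofs

We use one consequence of (A1) repeatedly.

**(M)** Run a fixed sequence of decision rules, or a stationary randomized policy, and sum a bounded function of $(S_{t-1},X_t,S_t)$. The expected remaining sum varies by at most $K$ with the current state.

Indeed, every product of $k_0$ transition matrices contracts the oscillation of a function by a fixed factor, and so does every mixture of such products. It follows that the Doob martingale of the sum has bounded increments. Under a stationary policy, the mean of the sum is within $K$ of its stationary value.

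### A.1 Proof of Lemma 1

For $w\in\mathcal W$, concavity gives $I(w)\le C(r\cdot w)\le g-\lambda r\cdot w$. Hence $w^*$ maximizes $I(w)+\lambda r\cdot w$ on $\mathcal W$, the maximum is $g$, and $r\cdot w^*=V$.

*Support.* The uniform policy has an occupation measure $\bar w>0$. Up to a linear term, $I(w)$ is the sum of the nonnegative concave functions $-\rho_w(s)Q_w(s'|s)\log Q_w(s'|s)$. Along $(1-\epsilon)w^*+\epsilon\bar w$, each of them falls by at most $O(\epsilon)$.

Suppose $\rho_{w^*}(s)>0$, $T(s'|s,x)>0$ and $Q(s'|s)=0$. Then the $(s,s')$ term rises by order $\epsilon\log(1/\epsilon)$, contradicting optimality. So the support of $\rho_{w^*}$ is closed under all possible transitions, and both support claims follow.

*(i).* Put $\Gamma(w)=\sum_s\rho_w(s)\mathrm{KL}(Q_w(\cdot|s)\|Q(\cdot|s))$, so that $I(w)=d\cdot w-\Gamma(w)$. By the support claims, $\Gamma(w)=O(\|w-w^*\|^2)$ near $w^*$. Therefore $w^*$ also maximizes the linear function $(d+\lambda r)\cdot w$ on $\mathcal W$, with value $g$. Linear programming duality supplies $h$.

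*(ii).* For every distribution $w$,

$$g-I(w)-\lambda r\cdot w=z\cdot w+\Gamma(w)+(\rho_wQ_w-\rho_w)\cdot h.\tag{1}$$

So the maximizers of $I(w)+\lambda r\cdot w$ in $\mathcal W$ form the polytope

$$\mathcal W^*=\{w\in\mathcal W:\ z\cdot w=0,\ \ \rho_w(s)Q_w(\cdot|s)=\rho_w(s)Q(\cdot|s)\text{ for all }s\}.$$

If $w\in\mathcal W^*$, the tangent meets the curve at $r\cdot w$. By (A3), $r\cdot w=V$, and hence $d\cdot w=C$.

Hoffman's theorem (1952) bounds the distance to a nonempty polyhedron by a constant times the violation of its defining linear constraints. It gives

$$|d\cdot w-C|\le K\Big(\delta(w)+z\cdot w+\sum_s\rho_w(s)\|Q_w(\cdot|s)-Q(\cdot|s)\|_1\Big).$$

Square this inequality. The first two terms are bounded, and Jensen's and Pinsker's inequalities apply to the third. Thus $(d\cdot w-C)^2\le K(\delta(w)+z\cdot w+\Gamma(w))$. Together with (1), this proves (ii).

*(iii).* The function $\bar C(v)=\max\{d\cdot w:w\in\mathcal W,\ r\cdot w\ge v\}$ is piecewise linear, and $C(v)\le\bar C(v)\le g-\lambda v$. Since $C'(V)=-\lambda$, it equals $g-\lambda v$ near $V$. So for some $\epsilon>0$ there are $w^\pm\in\mathcal W$ with $r\cdot w^\pm=V\mp\epsilon$ and $d\cdot w^\pm=C\pm\lambda\epsilon$.

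At $(1-a)w^*+aw^\pm$, the reward is $V\mp a\epsilon$ and $I=C\pm a\lambda\epsilon+O(a^2)$. For small $|y|$, continuity gives $I=C+y$ at some $a=|y|/(\lambda\epsilon)+O(y^2)\le1/2$. This point is the required $w_y$. ∎

### A.2 Proof of Lemma 2

Let $\bar Q$ be any conditional law of $S^n=(S_1,\dots,S_n)$ given $S_0$, and let

$$Y_0=\log\frac{\Pr(S^n|\mathsf m,S_0)}{\bar Q(S^n|S_0)}.$$

Given $S_0$, the decoding regions are disjoint. So the probability of decoding correctly while $Y_0<\log M-L$ is at most $e^{-L}$, and $\Pr(Y_0<\log M-L)\le2\sigma$.

Also $\log M\le Kn$, because $(1-\sigma)M\le|\mathcal S|^n$. Since $\sigma\le1/n$, every random variable $Y\ge\max\{Y_0-K\log n,-Kn\}$ satisfies, for a constant $K'$,

$$\Pr(Y<\log M-K'L)\le2\sigma,\qquad\mathbb E(\log M-K'L-Y)_+\le K'.\tag{2}$$

*(i).* Let $\bar Q$ be the Markov law with kernel $Q$, so that $Y_0=J_n$. This gives the first claim and $\mathbb E(nC-J_n)_+\le KD$. By Lemma 1(i),

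$$J_t+\lambda R_t+h(S_t)-tg\quad\text{is a supermartingale.}\tag{3}$$

The reward constraint then gives $\mathbb EJ_n\le nC+K$, and the second claim follows.

*(ii).* Let $k=n-\tau$. Let $\hat w$ be the conditional expectation, given $\mathcal F_\tau$, of the empirical distribution of $(S_{t-1},X_t)$ over $\tau<t\le n$. Terms multiplied by $k$ are read as zero when $k=0$. Telescoping gives $k\delta(\hat w)\le2$. Define

$$Y=J_\tau+\sum_{t>\tau}\log\frac{T(S_t|S_{t-1},X_t)}{Q_{\hat w}(S_t|S_{t-1})}.$$

Then $Y\ge-Kn$ and $\mathbb E[Y|\mathcal F_\tau]=J_\tau+kI(\hat w)$.

Consider the laws that use $Q$ up to a fixed time and afterwards use the empirical transition kernel of some path of length at most $n$. There are at most $(n+1)^{1+|\mathcal S|^2}$ of them. Let $\bar Q$ be their uniform mixture. A path's own empirical kernel maximizes its likelihood, so $Y\ge Y_0-K\log n$. By (2) and the reward constraint,

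$$\mathbb E[Y+\lambda R_n]\ge ng-KD.$$

On the other hand, apply optional stopping to (3) up to $\tau$, and Lemma 1(ii) to $\hat w$. This gives

$$\mathbb E[Y+\lambda R_n]\le ng+K-c\,\mathbb E\big[k(d\cdot\hat w-C)^2\big].$$

Hence $\mathbb E[k(d\cdot\hat w-C)^2]\le KD$. Finally, $\mathbb E[J_n|\mathcal F_\tau]-nC=J_\tau-\tau C+k(d\cdot\hat w-C)$, so

$$\Psi_\tau\le\frac{|\mathbb E[J_n|\mathcal F_\tau]-nC|}{D}+\sqrt{\frac{k(d\cdot\hat w-C)^2}{D}}.$$

Both terms have bounded mean, by (i) and Jensen's inequality. ∎

### A.3 Proof of Lemma 3

The row $Q(\cdot|s)$ is a mixture of the rows $T(\cdot|s,x)$. By (A2), every pair $(s,x)$ therefore has a successor $s'$ with $0<T(s'|s,x)\le Q(s'|s)$. Fix one for each pair, and call a path *bad* if it always takes this successor. Along a bad path, $J$ does not increase. Let $p_0$ be the smallest positive entry of $T$.

Let $f_t(s)$ be the expected value of $J_k-J_t$ when starting from $s$ at time $t$. By (M), its oscillation is at most a constant $H\ge1$. Put $b=\lceil16H/C\rceil$ and take $K_1\ge b$. Cut the steps at times $0=t_0<\dots<t_q=k$ into $q\le2k/b$ blocks of length at most $b$. The variables

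$$\xi_i=J_{t_i}-J_{t_{i-1}}+f_{t_i}(S_{t_i})-f_{t_{i-1}}(S_{t_{i-1}})$$

are bounded martingale differences with sum $J_k-\mathbb EJ_k$. Let $s_0$ be the initial state and $\mu_i=f_{t_{i-1}}(s_0)-f_{t_i}(s_0)$. Then $\sum_i\mu_i=\mathbb EJ_k$, and $\xi_i\le2H-\mu_i$ when block $i$ is bad.

Define a new law $\tilde P$ as follows. Each block follows the bad path with probability $\theta$, and otherwise follows the true dynamics. Under $\tilde P$, the conditional means of the $\xi_i$ sum to at most

$$\theta(2Hq-\mathbb EJ_k)\le-\theta kC/4.$$

The sum of the conditionally centered $\xi_i$ has variance at most $Kk$. By Chebyshev's inequality, the event $E=\{J_k-\mathbb EJ_k\le-\theta kC/8\}$ has $\tilde P(E)\ge1-K/(\theta^2k)$. Choose $\theta^2=p_0^b\eta/(4k)\le1$. For large $K_1$, we get $\tilde P(E)\ge1/2$.

In each block, the conditional $\chi^2$ divergence from the true law $P$ is at most $\theta^2p_0^{-b}$. The chain rule gives $\mathrm{KL}(\tilde P\|P)\le\eta/4$. By data processing, $\tilde P(E)\log(1/P(E))\le\eta/4+\log2$. So $P(E)\ge e^{-\eta}$ once $\eta\ge3$. The last claim follows by taking $\eta=K_1$. ∎

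### A.4 Proof of Lemma 4

If $\Lambda\ge cn$, use one message and a reward-optimal rule. By (M) this code is admissible, and its backoff is $nC\le K\Lambda$. We may therefore assume that $\Lambda/n$ is below any chosen constant, so the reserve fits in the first round. We build one code for each initial state, which the decoder sees.

*Error probability.* Average over the seeds. Given the past, round $j$ of the true message follows the stationary policy of $w_{y_j}$. The score increments are bounded because $w_{y_j}\ge w^*/2$. By (M) and Azuma's inequality, conditionally on the past and for large $K_3$,

$$|\mathbb Ee_j|\le K,\qquad\mathbb Ee_j^2\le Kn_j,\qquad\Pr\big(|e_j|>K_3\sqrt{n_jL}\big)\le\sigma^3.$$

Take $c_0=\epsilon_0/K_3$. Except with probability $l\sigma^3\le\sigma^2$, no clipping occurs and the total score telescopes to $n'C+e_l\ge J^\circ$.

For a wrong message, condition on the trajectory, which is independent of that message's seeds. Its offset in each round depends only on its seeds from earlier rounds. Each likelihood ratio in step 3 thus has conditional mean one, so the exponential of its total score has mean one. Take $M=\lfloor\sigma^2e^{J^\circ}\rfloor$. By Markov's inequality and a union bound, the mean error probability is at most $2\sigma^2$. Also $\log M\ge nC-K\Lambda$.

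*Reward.* By (M) and Lemma 1(iii), round $j$ earns at least $\mathbb E[n_j(V-y_j/\lambda-Ky_j^2)]-K$ in expectation. The bounds on $e_j$ give

$$|\mathbb E\,n_{j+1}y_{j+1}|\le K+Kn\sigma^3,\qquad\mathbb E\,n_{j+1}y_{j+1}^2\le Kn_j/n_{j+1}.$$

The coded steps therefore earn at least $n'V-K\Lambda$, with $K$ independent of $K_2$. Since $V<V_{\max}$, a large $K_2$ makes the total expected reward at least $nV+1$.

*Fixing the seeds.* The error probability of the sampled code exceeds $\sigma$ with probability at most $2\sigma$. Its expected reward is an average of $M\ge e^{nC/2}$ independent variables bounded by $Kn$. By Chebyshev's inequality, it falls below $nV$ with probability at most $Kn^2/M$. So some choice of seeds is admissible. ∎

### A.5 Proof of Theorem 1 and Corollary 1

For $B\ge L$, define the nondecreasing sequence

$$N_0=B,\qquad N_{i+1}=\min\{BN_i,\ N_i^2/L\}.$$

The recursion uses the second branch at its first step, and keeps using it until $N_i/L\ge B$. From then on it uses the first branch. Both branches are increasing maps, so

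$$N_l=\min_{1\le i\le l}L(B/L)^{2^i}B^{l-i},\qquad\text{and}\qquad N_l\ge n\iff B\ge B_l.\tag{4}$$

Note also that $B_l\ge L(n/L)^{2^{-l}}\ge L$.

*Lower bound.* Take an admissible $l$-round code, with $D$ as in Lemma 2. Put $\mathcal G_j=\mathcal F_{\tau_j}$ and $a_j=n-\tau_j+D$. Consider three statements, each required for all $1\le j\le l$:

- (a) $\Psi_{\tau_{j-1}}\le4K_0$;
- (b) $\mathbb E[\Psi_{\tau_j}|\mathcal G_{j-1}]\le4K_0$;
- (c) $\Pr(J_n<\log M-L\,|\,\mathcal G_{j-1})\le8\sigma$.

Each fails with probability at most $1/4$. For (a) and (b), let $j^*$ be the first violating index, or $l$ if there is none. Since $\{j^*=j\}\in\mathcal G_{j-1}$, Lemma 2(ii) applies at $\tau_{j^*-1}$ and at $\tau_{j^*}$, respectively. For (c), use Lemma 2(i) and Doob's maximal inequality.

Fix an outcome of positive probability at which all three hold. We claim that, for every $j$,

$$a_{j-1}\le K_4\min\{Da_j,\ a_j^2/L\}.\tag{5}$$

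The minimum is at least $a_j$. So we may assume $a_{j-1}\ge Aa_j$ for a large constant $A$. The round length $k=a_{j-1}-a_j$ then satisfies $k\ge a_{j-1}/2\ge AD/2$.

Condition on $\mathcal G_{j-1}$, which fixes $k$, $a_j$ and the decision rules of the round. By (a) and (b), the mean increase of $J$ in the round is at least $kC-8K_0\sqrt{2kD}\ge kC/2$. So Lemma 3 applies, and we use it twice.

First, its last claim and (b) give

$$c\sqrt k\le2\,\mathbb E\big[|J_{\tau_j}-\tau_jC|\,\big|\,\mathcal G_{j-1}\big]\le8K_0\sqrt{Da_j}.$$

Hence $k\le KDa_j$.

Second, take $\eta=L/2$. With conditional probability at least $\sqrt\sigma>8\sigma$,

$$J_{\tau_j}\le\tau_jC+4K_0\sqrt{Da_j}-c\sqrt{kL}.$$

The increments of $J$ are bounded, so on this event $J_n\le nC+Ka_j-c\sqrt{kL}$. By (c), the event contains an outcome with $J_n\ge\log M-L\ge nC-a_j$. Hence $k\le Ka_j^2/L$. Since $a_{j-1}\le2k$, this proves (5).

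Take $K_4\ge1$ and $B=K_4D$. Starting from $a_l=D$, induction with (5) gives $K_4a_{l-i}\le N_i$. Thus $n\le a_0\le N_l$, and (4) gives $K_4D\ge B_l$. The lower bound follows because $D\le2\max\{\Delta,L\}$.

*Upper bound.* Take $B=4B_l$, so that $N_{i+1}\ge4N_i$ and $N_l\ge n$. Let $A=\max\{1,4/c_0^2\}$, and let $l'\in\{1,\dots,l\}$ be the least index with $AN_{l'}\ge n/4$. Use $l'$ rounds, with $n_j=\lceil AN_{l'+1-j}\rceil$ for $j\ge2$. These lengths sum to at most $n/3+O(\log n)$, so $n_1\ge n/2$.

Every round, including the first, has $n_j\le4AN_{l'+1-j}$. The recursion then gives

$$\sqrt{n_jL}\le\frac{2n_{j+1}}{\sqrt A}\le c_0n_{j+1},\qquad\frac{n_j}{n_{j+1}}\le4B,\qquad n_{l'}\le\frac{4AB^2}{L}.$$

So $\Lambda\le KlB_l$, and Lemma 4 completes the proof of Theorem 1.

*Corollary 1.* In (i), $B=(nL)^{1/(l+1)}$ is at least $L^2$. The recursion uses the first branch after its first step, so $N_l=n$ and $B_l=B$.

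In (ii), take $B=L(n/L)^{2^{-l}}$. For $i<l$ we have $N_i/L\le\sqrt{n/L}\le B$. Only the second branch is used, and again $B_l=B$. In both cases $B_l/L$ is large, so the maximum in Theorem 1 equals $\Delta_l$. Taking $L$ proportional to $n$ gives the error exponent, whether it is defined by a lower or an upper limit.

In (iii), necessity follows from $B_l\ge n^{1/(l+1)}$. For $l=\lceil\log n/\log\log n\rceil$, the choice $B=L^2$ gives $N_l=L^{2l+1}\ge n$. So the backoff is $O(\log^3n)$. ∎

### A.6 Proof of Theorem 2

Let $k=n/l$. Inequality (5) for the last round gives $k\le K_4D^2/L$. So $\Delta_++L\ge c\sqrt{kL}$, which yields the lower bound when $k\ge KL$.

For the upper bound with $l=1$, use Lemma 4 directly. Otherwise let $2^i\le l<2^{i+1}$, and merge consecutive rounds into groups of lengths

$$(l-2^{i-1})k,\quad2^{i-2}k,\ \dots,\ 2k,\ k,\ k.$$

For $i=1$ the lengths are $(l-1)k$ and $k$. There are $O(\log n)$ groups. The first has length at least $n/2$, and each is at most eight times as long as the next. For $k\ge8L/c_0^2$, Lemma 4 applies with $\Lambda\le K\sqrt{kL}$. ∎

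### A.7 Proof of Theorem 3

Constants may now depend on $l$. Put

$$\gamma=\frac{\kappa\nu}{2\lambda^2},\qquad\beta=\Big(\gamma^{l-1}\frac{\nu nL}{2}\Big)^{1/(l+1)}.$$

Here $\nu>0$, because some input used by $P^*$ has information density with positive mean, and by (A2) that density also takes a nonpositive value. The hypothesis on $L$ says that $L^2=o(\beta)$.

We use the following form of Kolmogorov's exponential bounds (Petrov, 1975). If $Z$ is a sum of independent, centered, uniformly bounded variables with total variance $v$, and $1\ll a\ll\sqrt v$, then

$$\log\Pr(Z<-a\sqrt v)\sim-a^2/2.\tag{6}$$

*Reduction to input distributions.* For an input distribution $P$, the measure $PW\otimes P$ lies in $\mathcal W$, and its value of $I$ is the usual mutual information $I(P)$. By concavity of mutual information, no $w$ with action marginal $P$ has a larger value. So $C(\cdot)$ is the usual capacity-cost function, and we may take $Q=P^*W$ and $d=d(x)$.

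Let $\phi(P)=g-I(P)-\lambda r\cdot P$ and $y(P)=d\cdot P-C$. The function $\phi$ is continuous and vanishes only at $P^*$. Lemma 1(ii) gives $\phi\ge cy^2$. More precisely,

$$\phi(P)\ge\Big(\frac{\kappa}{2\lambda^2}-o(1)\Big)y(P)^2\qquad\text{as }y(P)\to0.\tag{7}$$

To see this, write $y=-\lambda(r\cdot P-V)-\zeta$, where $0\le\zeta\le\phi(P)$ by (1). If $\zeta\ge|y|^{3/2}$, then (7) is immediate. Otherwise $v=r\cdot P$ satisfies $v-V\sim-y/\lambda$, and $\phi(P)\ge g-\lambda v-C(v)\sim\kappa(v-V)^2/2$.

*Achievability.* Fix $\epsilon>0$. Choose lengths with $\sqrt{2\nu n_lL}\sim2\beta$ and $\gamma n_j/n_{j+1}\sim\beta$. By the definition of $\beta$, this is consistent with $n_1\sim n$. It also gives $\sqrt{n_jL}=o(n_{j+1})$.

For small $y$, let $P^y$ be an optimal input at the reward level where the capacity is $C+y$. Uniqueness gives $P^y\to P^*$ as $y\to0$. Inverting the expansion of the curve gives

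$$r\cdot P^y\ge V-\frac y\lambda-\Big(\frac{\kappa}{2\lambda^3}+o(1)\Big)y^2.$$

Run the scheme of Section 5, with a small $\epsilon_0$ and two changes. Replace the reserve by the offset $y_1=-(l-1+\epsilon)\beta/n_1$. In round $j$, send a uniformly permuted word of a type $P_j$ within $O(1/n_j)$ of $P^{y_j}$, and score it against $P_jW$. The permutations are independent across messages and rounds.

Given the past and the word, $e_j$ is a sum of independent bounded variables and has mean $O(1)$. Except with probability $l\sigma^3$, no clipping occurs and every $y_j$ is $o(1)$. When $y_j=o(1)$, the conditional variance of $e_j$ is $(\nu+o(1))n_j$. As in A.4, the expected reward is at least

$$nV+\frac1\lambda\Big((l-1+\epsilon)\beta-\gamma\sum_{j<l}\frac{n_j}{n_{j+1}}\Big)-o(\beta)\ge nV+1.$$

Set $J^\circ=nC-(l-1+\epsilon)\beta-(1+\epsilon)\sqrt{2\nu n_lL}$. By (6), the true message misses this threshold with probability $o(\sigma)$.

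The uniform law on a type class is at most $(n+1)^{|\mathcal X|}$ times the corresponding product law. So the exponential score of a wrong message has mean at most $(n+1)^{l|\mathcal X|}$, and we may take $\log M=J^\circ-O(L)$. Fixing the permutations as in A.4 gives backoff at most $(l+1+3\epsilon+o(1))\beta$.

*Converse.* Take optimal codes, with round lengths $n_j$. By achievability, $D=O(\beta)$. Inequality (5) gives $a_{l-1}=O(\beta^2/L)$ and $a_{j-1}=O(\beta a_j)$. Since $a_0\ge n=\Theta(\beta^{l+1}/L)$, each of these bounds is tight in order. Hence

$$n_j=\Theta(\beta^{\,l+2-j}/L),\qquad n_1\sim n.\tag{8}$$

Let $P_j$ be the type of the inputs in round $j$, which is $\mathcal G_{j-1}$-measurable. Let $Y$ be the sum, over all rounds $j$ and their steps $t$, of $\log\big(W(S_t|X_t)/P_jW(S_t)\big)$. Take $\bar Q$ to be the uniform mixture of the product output laws indexed by $l$-tuples of types. Then (2) applies to $Y$.

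Put $Z=Y-\log M+K'L$. The reward constraint gives $\mathbb EY\le nC-\sum_jn_j\mathbb E\phi(P_j)$. With (2), this yields

$$\sum_jn_j\mathbb E\phi(P_j)+\mathbb EZ_+\le\Delta+O(L).\tag{9}$$

In particular $\mathbb E\phi(P_j)=O(\beta/n_j)\to0$, so $P_j\to P^*$ in probability. We bound the terms of (9) separately.

*The final margin.* Fix $\epsilon\in(0,1/2)$. By (2), $\Pr(Z<0|\mathcal G_{l-1})\le\sigma^{1-\epsilon}$ with probability at least $1-2\sigma^\epsilon$. Given $\mathcal G_{l-1}$, the variable $Z-\mathbb E[Z|\mathcal G_{l-1}]$ is a sum of independent variables. With probability $1-o(1)$, they are uniformly bounded and have total variance $(\nu+o(1))n_l$.

By (6), $\mathbb E[Z|\mathcal G_{l-1}]\ge\sqrt{2(1-2\epsilon)\nu n_lL}$ with probability $1-o(1)$. Since $\epsilon$ is arbitrary, Jensen's inequality gives

$$\mathbb EZ_+\ge(1-o(1))\sqrt{2\nu n_lL}.\tag{10}$$

*The corrections.* Write $y_i=y(P_i)$. From (9) and $\phi\ge cy^2$, we get $\mathbb E|n_iy_i|=O(\sqrt{\beta n_i})$. For $1\le j<l$,

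$$\mathbb E[J_n|\mathcal G_j]-nC=(J_{\tau_j}-\tau_jC)+n_{j+1}y_{j+1}+\sum_{i\ge j+2}\mathbb E[n_iy_i|\mathcal G_j].$$

By Lemma 2(i) and (8), the left side and the last sum both have mean absolute value $o(\sqrt{n_j})$. So $U=n_{j+1}y_{j+1}/\sqrt{n_j}$ differs from $-(J_{\tau_j}-\tau_jC)/\sqrt{n_j}$ by a term that tends to zero in probability.

Given $\mathcal G_{j-1}$, the latter variable is a known shift plus a centered sum. By the central limit theorem, the conditional law of this sum converges in probability to that of $G\sim\mathcal N(0,\nu)$. Fix $A>0$. The function $\min\{A,u^2\}$ is bounded and Lipschitz, so its expectation converges uniformly over shifts. A shift can only increase its expectation under $G$. Thus

$$\liminf\mathbb E\min\{A,U^2\}\ge\mathbb E\min\{A,G^2\}.$$

Now apply (7), using $y_{j+1}\to0$ in probability, and let $A\to\infty$. This gives

$$n_{j+1}\mathbb E\phi(P_{j+1})\ge(1-o(1))\,\gamma\,n_j/n_{j+1}.\tag{11}$$

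Substituting (10) and (11) into (9),

$$\Delta+O(L)\ge(1-o(1))\Big(\sum_{j<l}\frac{\gamma n_j}{n_{j+1}}+\sqrt{\frac{\nu n_lL}2}+\sqrt{\frac{\nu n_lL}2}\Big).$$

The $l+1$ terms in the bracket have product $\gamma^{l-1}\nu n_1L/2\sim\beta^{l+1}$. The arithmetic-geometric mean inequality and $L=o(\beta)$ give $\Delta\ge(1-o(1))(l+1)\beta$. ∎
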